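\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\vspace{3pt}\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Prophet Inequality under\\ Strategic Reward Signaling with Unknown Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
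The prophet inequality guarantees half of the expected maximum to a searcher who sees independent nonnegative rewards one at a time. Tang, Xu, Zhang and Zhu showed that when each reward belongs to a player who designs a signal to maximize his chance of selection, a static threshold computed from the priors still guarantees $(1-1/e)/2\approx0.316$. We ask what the best policy of any kind can guarantee when the searcher does not know the priors, and so cannot tell whether information has been withheld.

Our searcher commits to a policy, knows the arrival order, and learns the distribution of each player's posterior mean before the search. We prove three results.
(1) For selecting one player, the optimal ratio is exactly
\[
\rho^*=\frac{1}{1+2^{-1/5}e^{\pi/10}}\approx0.4562 .
\]
An explicit policy makes full disclosure a strictly dominant strategy and achieves $\rho^*-\eps$. No mechanism beats $\rho^*$ in Bayes--Nash equilibrium.
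(2) Under any constraint with a $b$-selectable online contention resolution scheme, the ratio $3b/4-\eps$ is achievable with the same incentives.
(3) If the priors are drawn independently and only their averages are known, then $3/4-\eps$ of the non-strategic online optimum is achievable in every finite allocation problem with free disposal, where players want to be served. The factor $3/4$ in (2) and (3) is tight.
\end{abstract}

\section{Introduction}

In the prophet inequality of \citet{KS77}, a searcher inspects independent nonnegative rewards $X_1,\dots,X_N$ in order and may accept one of them, at the moment she sees it. She can always secure half of the prophet value $\E[\max_iX_i]$. A single threshold suffices \citep{SC84,KW12}, and the ratio $1/2$ cannot be improved. The result has since been extended to matroids, matchings and combinatorial auctions \citep{KW12,FGL15,CC23}.

Rewards such as job candidates or investment projects belong to people who want to be chosen and who control what the searcher learns. \citet{TXZZ24} modeled this with Bayesian persuasion \citep{KG11}. Facing a threshold $T$, a player pools his best outcomes with mediocre ones until their mean is just $T$. Tang et al.\ showed that a classic static threshold still earns $(1-1/e)/2$ of the prophet value. They asked what richer policies can do, and whether $1/2$ can be recovered.

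The answer depends on whether the searcher can detect withholding. In their timeline she learns the signaling schemes before searching. If she also knows the priors and may use any policy, the problem is trivial: she rejects every player who does not disclose fully and earns $1/2$. This threat requires her to know exactly how much each player could have revealed. An employer who receives a vague report does not usually know whether the candidate is hiding something or has nothing more to show. We therefore drop the assumption that the priors are known, and place no restriction on the form of the policy. The question is how much of the prophet inequality survives.

\xhdr{Our Results}
We call a policy \emph{disclosure-proof} if revealing more information never lowers a player's probability of being selected, whatever the others do. Our main result determines the optimal ratio for selecting one player in a known order. Let
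\[
B\triangleq 2^{-1/5}e^{\pi/10}\approx1.1919,\qquad \rho^*\triangleq\frac1{1+B}\approx0.4562 .
\]
For every $\eps>0$, we give a policy that uses no knowledge of the priors, makes full disclosure strictly dominant, and earns $(\rho^*-\eps)$ times the prophet value (Theorem~\ref{thm:main}). The guarantee holds for every mixture of strategic and non-strategic players. Conversely, no mechanism earns more than $\rho^*$ in Bayes--Nash equilibrium, even if each prior is one of two known distributions, drawn with known probabilities (Proposition~\ref{prop:tight}). So $1/2$ cannot be recovered, but the unavoidable loss is less than $9\%$ of it.

The policy does the players' gaming for them. It computes the probability with which each player would win against a particular sequence of falling thresholds, were he to pool optimally. It then gives him a fixed fraction of that probability as a quota, and spends the quota on his best outcomes.

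The same idea applies beyond a single choice, at a cost of a factor $3/4$. Any $b$-selectable online contention resolution scheme yields a disclosure-proof policy with ratio $3b/4-\eps$, still without priors (Theorem~\ref{thm:ocrs}). For matroids this is $3/8-\eps$. If the priors are drawn independently and the searcher knows their averages, she can keep $3/4-\eps$ of the non-strategic online optimum in any finite allocation problem with free disposal (Theorem~\ref{thm:mdp}). This covers matchings and combinatorial auctions, provided that each player cares only about being served. Neither factor $3/4$ can be improved (Proposition~\ref{prop:tight34}).

\xhdr{Additional Related Work}
The closest work is \citet{TXZZ24}, whose model and best-response calculation we use. Their notion of robustness concerns thresholds fixed in advance from known priors, and it also demands ratio $1/2$ against non-strategic players. We do not settle their questions about that class of policies. Static thresholds against pooling players closely parallel anonymous prices for value maximizers. For that problem \citet{DMZ22} proved the ratio $(1-1/e)/2$, and \citet{JS26} improved it to $1/e$. \citet{HHS20} study prophet inequalities with a single sender. \citet{BMSW25} bound the price of anarchy when competing senders face an offline receiver who picks the highest posterior means.

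Uncertainty about what a sender is able to disclose goes back to \citet{Dye85}, and \citet{BDL26} develop mechanism design with stochastic evidence. \citet{BGL23} study one sender, a receiver who commits, and an unknown set of feasible experiments. They point out that the punishment described above fails there, and show that a fixed quota is optimal under their robust criteria. Our quotas differ in that they respond to the experiments of all players.

We borrow value curves and the ex-ante relaxation from \citet{Alaei14}, and the split of the payoff into prices and surplus from \citet{KW12} and \citet{FGL15}. The concave program in Section~\ref{sec:general} is in the spirit of the analysis of proportional allocation by \citet{JT04}, where the constant $3/4$ also appears.

\section{Preliminary}\label{sec:prelim}

\xhdr{Classic prophet inequality}
There are $N$ players with independent nonnegative rewards $X_i\sim H_i$ of finite means $\lambda_i$. We identify a distribution with its CDF. The players are visited in the known order $1,\dots,N$, and the searcher may irrevocably accept one of them. The prophet value is $\OPT(H)\triangleq\E[\max_iX_i]$.

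\xhdr{Strategic reward signaling with unknown priors}
Player $i$ knows $H_i$ and the searcher does not. Before his reward is realized, he commits to a signaling scheme. We describe a scheme by the distribution $G_i$ of the posterior mean $Y_i$ that it induces. A distribution $G_i$ can be induced exactly when it is a mean-preserving contraction of $H_i$ \citep{Str65}, written $G_i\preceq H_i$. Full disclosure is the choice $G_i=H_i$. Each player maximizes his probability of being selected. As usual in persuasion, signals are credible: $Y_i\sim G_i$ and $\E[X_i\mid Y_i]=Y_i$.

\xhdr{Game Timeline}
(1) The searcher commits to a \emph{policy}, which assigns a randomized stopping rule to every profile $G=(G_1,\dots,G_N)$.
(2) Each player chooses $G_i\preceq H_i$.
(3) The searcher learns $G$ and runs the assigned rule, seeing $Y_i$ when she visits player $i$.

Write $x_i(G)$ for the probability that player $i$ is selected, and $u(G)$ for the expected accepted reward.

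\begin{definition}[Disclosure-proof Policies]
A policy is \emph{disclosure-proof} if $x_i(G_i',G_{-i})\le x_i(G)$ for all $i$, all $G$ and all $G_i'\preceq G_i$. It is \emph{strictly} disclosure-proof if the inequality is strict whenever $G_i'\ne G_i$. It is \emph{$\alpha$-approximate} if $u(G)\ge\alpha\cdot\OPT(G)$ for all $G$.
\end{definition}

Under a strictly disclosure-proof policy, full disclosure is strictly dominant for every prior. If the policy is also $\alpha$-approximate, the searcher earns at least $\alpha\cdot\OPT(H)$ in the unique equilibrium.

Our impossibility results cover a wider class. In a \emph{Bayesian instance}, the priors $H_i$ are drawn independently from commonly known distributions, and each player learns his own. A \emph{mechanism} may depend on these distributions, may let each player attach an arbitrary message to $G_i$, and need not induce full disclosure. It is evaluated at a possibly mixed Bayes--Nash equilibrium, against $\E[\OPT(H)]$.

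\section{Warm-up: Value Curves and Quotas}\label{sec:warm}

Let $Y\sim G$ have mean $\lambda$. Let $y_G$ be the nonincreasing function on $(0,1)$ such that $y_G(U)\sim G$ for uniform $U$. The \emph{value curve} of $G$ is
\begin{equation}\label{eq:R}
R_G(q)\triangleq\int_0^q y_G(u)\dd u=\min_{t\ge0}\big\{tq+\E(Y-t)^+\big\},\qquad 0<q\le1,
\end{equation}
with $R_G(0)=0$. It is continuous, concave and nondecreasing. It gives the value collected by accepting the top $q$ fraction of outcomes, with ties at an atom broken at random. The \emph{pooling probability} at threshold $T\ge0$ is
\[
Q_G(T)\triangleq\max\{q\in[0,1]:R_G(q)\ge Tq\}.
\]
This is the probability with which a player with prior $G$ passes the threshold $T$ under the optimal response found by \citet{TXZZ24}.

\begin{proposition}[Quotas]\label{prop:quota}
(i) If $G'\preceq G$, then the means are equal, $R_{G'}\le R_G$ and $Q_{G'}\le Q_G$.

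(ii) Let $x_1,\dots,x_N\ge0$ have sum less than $1$, and put $r_i=1-\sum_{j<i}x_j$. The rule that accepts player $i$, when reached, on his top $x_i/r_i$ fraction of outcomes selects him with probability exactly $x_i$. Its payoff is $\sum_ir_iR_{G_i}(x_i/r_i)$.
\end{proposition}
\begin{proof}
Part (i) follows from \eqref{eq:R}, since $(y-t)^+$ is convex in $y$. For (ii), induction shows that player $i$ is reached with probability $r_i$, and this event is independent of $Y_i$.
\end{proof}

\begin{example}[The Cost of Incentives]\label{ex:cost}
Fix $\lambda\le v\le L$. A \emph{coarse} player has reward $v$ with probability $\lambda/v$. A \emph{sharp} player has reward $L$ with probability $\lambda/L$. Both have reward $0$ otherwise. When $L$ is large, a tiny quota collects all of the sharp player's value. But he can imitate the coarse player, so he must receive at least the coarse player's quota. The excess is spent on zeros and blocks later players.
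\end{example}

\xhdr{Smoothing}
To remove ties, fix $\delta>0$ and let $G^\delta$ be the distribution with quantile function $y_G(u)+\delta\lambda(1-u)$. Then
\begin{equation}\label{eq:smooth}
R_{G^\delta}(q)=R_G(q)+\delta\lambda\,(q-q^2/2).
\end{equation}
If $\lambda>0$, then $R_{G^\delta}(q)/q$ is continuous and strictly decreasing on $(0,1]$, so $Q_{G^\delta}$ is continuous. By \eqref{eq:smooth}, the conclusions of Proposition~\ref{prop:quota}(i) remain true after both distributions are smoothed.

\section{Achieving the Optimal Ratio \texorpdfstring{$\rho^*$}{} for Arbitrary Distributions}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\eps>0$, there is a strictly disclosure-proof policy that is $(\rho^*-\eps)$-approximate, where $\rho^*=1/(1+2^{-1/5}e^{\pi/10})$.
\end{theorem}

\begin{proposition}[Tightness of Theorem~\ref{thm:main}]\label{prop:tight}
For every $\eps>0$, there is a Bayesian instance, with at most two possible priors per player, on which every Bayes--Nash equilibrium of every mechanism earns at most $(\rho^*+\eps)\,\E[\OPT(H)]$. In particular, no disclosure-proof policy is $\alpha$-approximate with $\alpha>\rho^*$.
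\end{proposition}

\begin{remark}
The impossibility persists if the searcher knows the distribution of each player's true quality and sees the tests themselves, as long as she does not know which tests are available. The hard instance uses the players of Example~\ref{ex:cost}. Give both kinds a true quality in $\{0,L\}$ with mean $\lambda$, and let $X_i$ be the posterior mean under the player's best available test. The sharp player has a perfect test, so he can run any test of the coarse player. The proof then applies unchanged, with the same benchmark $\E[\max_iX_i]$.
\end{remark}

We prove Theorem~\ref{thm:main} in the rest of this section. Proposition~\ref{prop:tight} is proved in Appendix~\ref{apx:main}.

\subsection{The Policy}

The policy uses a fixed price schedule $\mu$, and the analysis uses a weight function $w$. For $\theta\in[0,1]$, define
\[
v(\theta)=\frac{2^{3/5}e^{\pi/10}\,(2-\theta)^{1/5}}{(1+\theta^2)^{3/5}\,e^{\frac25\arctan\theta}},\qquad
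\eta(\theta)=\frac{B\theta}{(1+\theta^2)v(\theta)},\qquad
\omega(\theta)=\frac{B(2-\theta)}{(1+\theta^2)v(\theta)} .
\]
As $\theta$ goes from $0$ to $1$, $v$ falls from $2B$ to $1$, $\eta$ rises from $0$ to $B/2$, and $\omega$ falls from $1$ to $B/2$. Define $\mu:[0,B]\to[0,1]$ and $w:[0,\infty)\to[0,1]$ by
\[
\mu(s)=\begin{cases}\theta v(\theta)& s=\eta(\theta),\\ 1& B/2\le s\le B,\end{cases}
\qquad\qquad
w(t)=\begin{cases}0&t<1,\\ \omega(\theta)&t=v(\theta),\\ 1&t>2B,\end{cases}
\]
and let $\psi(y)=\int_0^yw(t)\dd t$. The proof of Theorem~\ref{thm:main} needs only the following facts, which are verified in Appendix~\ref{apx:main}. We use the convention $0\ln0=0$.

\begin{lemma}[The Price Schedule]\label{lem:schedule}
The function $\mu$ is continuous, nondecreasing, and positive on $(0,B]$. Moreover,
\begin{align}
\frac{\psi(y)}{y}&\le\frac{s}{\mu(s)}\,y-s\qquad\text{for all }y\ge1\text{ and }s\in(0,B],\label{eq:key}\\
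\int_0^\infty(1-w+w\ln w)\dd t&=\int_0^B\mu(s)\dd s.\label{eq:balance}
\end{align}
\end{lemma}

Players of mean zero have only one strategy. The policy rejects them, so we may assume that all means are positive. Write $\tilde R_i$, $Q_i$ and $\tilde\lambda_i$ for the value curve, pooling probability and mean of $G_i^\delta$. For a scale $c\ge0$, define \emph{stocks}
\begin{equation}\label{eq:stock}
s_1(c)=B,\qquad s_{i+1}(c)=F_i(s_i(c),c),\qquad\text{where } F_i(s,c)\triangleq s\big(1-Q_i(c\,\mu(s))\big).
\end{equation}
Thus $s_i/B$ is the probability of reaching player $i$ in an imaginary search, in which each player $j$ pools optimally against the threshold $c\,\mu(s_j)$. We choose $c$ so that the last threshold equals the last player's mean.

\begin{lemma}[Choosing the Scale]\label{lem:scale}
There is a unique $c>0$ with $c\,\mu(s_N(c))=\tilde\lambda_N$. For this $c$, put $q_i=Q_i(c\,\mu(s_i))$. Then $s_1\ge\dots\ge s_N>s_{N+1}=0$, and $\tilde R_i(q_i)=c\,\mu(s_i)\,q_i$ for all $i$.
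\end{lemma}
\begin{proof}
Each $F_i$ is continuous and nondecreasing in both arguments, so each $s_i(c)$ is continuous and nondecreasing. Since $Q_i(T)\le\tilde\lambda_i/T$, induction gives $s_i(c)\to B$ as $c\to\infty$. Hence $c\,\mu(s_N(c))$ is continuous, starts at $0$, is unbounded, and is strictly increasing where it is positive. This gives existence and uniqueness, and also $s_N>0$.

It follows that $q_i<1$ for $i<N$. For these players $\tilde R_i(q_i)=c\,\mu(s_i)q_i$, by continuity and the maximality of $q_i$. For the last player $q_N=1$, and the equation is the definition of $c$.
\end{proof}

\begin{definition}[Pooling-Quota Policy]\label{def:policy}
Compute $c$ and the stocks from Lemma~\ref{lem:scale}. Run the rule of Proposition~\ref{prop:quota}(ii) on $G$ with quotas $x_i=\rho^*(s_i-s_{i+1})$.
\end{definition}

The quotas sum to $\rho^*B=1-\rho^*$. Player $i$ is reached with probability $r_i=\rho^*(1+s_i)$, and is then accepted on his top
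\[
z_i=\frac{s_iq_i}{1+s_i}
\]
fraction of outcomes.

\subsection{Proof of Theorem~\ref{thm:main}: Incentives}

A player's report changes the scale, and through it all the quotas. The next lemma shows that a less informative report shrinks his own interval $[s_{i+1},s_i]$ from both ends.

\begin{lemma}\label{lem:monotone}
The pooling-quota policy is disclosure-proof.
\end{lemma}
\begin{proof}
Replace $G_i$ by $G_i'\preceq G_i$, and mark the new quantities with primes. If $i=N$, the quotas do not change, because they depend on $G_N$ only through its mean.

Let $i<N$. Since $Q_i'\le Q_i$, we have $F_i'\ge F_i$. So at any common scale the new stocks are at least the old ones, and Lemma~\ref{lem:scale} gives $c'\le c$. The first $i$ stocks depend on $G_i$ only through the scale. Therefore $s_i'\le s_i$.

We claim that $s_{i+1}'\ge s_{i+1}$. If $c'=c$, then $s_i'=s_i$, and the claim follows from $F_i'\ge F_i$. Suppose that $c'<c$ and $s_{i+1}'<s_{i+1}$. The later maps $F_j$ are unchanged and monotone, so $s_N'\le s_N$. Then $c'\mu(s_N')<c\,\mu(s_N)=\tilde\lambda_N$, which contradicts the definition of $c'$. Hence $s_i'-s_{i+1}'\le s_i-s_{i+1}$.
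\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Approximation}

We bound the prophet value by a constant plus one charge per player. For a distribution $G$, define the charge
\[
\chi(G)\triangleq\int_1^\infty\min\big\{1-G(t),\;-w(t)\ln G(t)\big\}\dd t .
\]

\begin{lemma}[Upper Bounding the Prophet Value]\label{lem:prophet}
For every profile $G$,
\[
\OPT(G)\le\int_0^B\mu(s)\dd s+\sum_i\chi(G_i).
\]
\end{lemma}
\begin{proof}
Fix $t\ge1$, and write $w=w(t)>0$ and $g_i=G_i(t)$. Let $J$ be the set of players with $-w\ln g_i<1-g_i$, and let $P=\prod_{i\in J}g_i>0$. The inequality $\ln a\le a-1$ gives $P\ge w+w\ln(P/w)$. With a union bound,
\[
1-\prod_ig_i\le\sum_{i\notin J}(1-g_i)+(1-P)\le\sum_{i\notin J}(1-g_i)+(1-w+w\ln w)-\sum_{i\in J}w\ln g_i .
\]
For $t<1$, the left side is at most $1=1-w+w\ln w$. Integrate over $t\ge0$ and apply \eqref{eq:balance}.
\end{proof}

The next lemma is the core of the proof. It says that each player's contribution covers both the price of the stock he uses and his charge.

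\begin{lemma}[One Player]\label{lem:one}
Let $s\in(0,B]$ and $q=Q_G(\mu(s))$, and suppose that $R_G(q)=\mu(s)q$. Put $s'=s(1-q)$ and $z=sq/(1+s)$. Then
\[
(1+s)R_G(z)\ge\int_{s'}^s\mu(\sigma)\dd\sigma+\chi(G).
\]
\end{lemma}
\begin{proof}
Let $Y\sim G$ and $p=\Pr[Y>1]$. Since $R_G(p)\ge p\ge\mu(s)p$, the maximality of $q$ gives $p\le q$. Hence
\begin{equation}\label{eq:mass}
R_G(p)\le\mu(s)q .
\end{equation}
If $q=0$, then $p=0$ and both sides of the claim vanish. Otherwise, let $\xi\ge0$ attain the minimum in \eqref{eq:R} at $z$. Since $(1+s)z=s-s'$, we must show that
\begin{equation}\label{eq:goal}
(1+s)\,\E(Y-\xi)^++\int_{s'}^s\big(\xi-\mu(\sigma)\big)\dd\sigma\ \ge\ \chi(G).
\end{equation}

\emph{Case 1: $\xi\le1$.} By \eqref{eq:R}, $\E(Y-\xi)^+\ge R_G(q)-\xi q=(\mu(s)-\xi)q$. The integral in \eqref{eq:goal} is at least $sq(\xi-\mu(s))$, since $\mu$ is nondecreasing. So $s\,\E(Y-\xi)^+$ plus the integral is nonnegative. What remains is $\E(Y-\xi)^+\ge\E(Y-1)^+\ge\chi(G)$.

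\emph{Case 2: $\xi>1$.} Let $b(u)=\min\{y_G(u),\xi\}$. This function is nonincreasing, and it exceeds $1$ for $u<p$. In the definition of $\chi$, use the first term of the minimum for $t>\xi$ and the second for $t\le\xi$. Since $-\ln G(t)=\int_0^1\mathbf 1\{y_G(u)>t\}\frac{\mathrm{d}u}{1-u}$, Tonelli's theorem gives
\begin{equation}\label{eq:chi}
\chi(G)\le\E(Y-\xi)^++\int_0^p\frac{\psi(b(u))}{1-u}\dd u .
\end{equation}
Put $\gamma=s/\mu(s)$ and $\sigma(u)=s-\gamma\int_0^ub(a)\dd a$. By \eqref{eq:mass}, $\sigma(p)\ge s-\gamma\mu(s)q=s'$. In particular, $\sigma(u)>0$ for $u<p$. The integrand in \eqref{eq:goal} is nonnegative, and $\xi\ge b(u)$. A change of variables therefore gives
\begin{equation}\label{eq:change}
\int_{s'}^s\big(\xi-\mu(\sigma)\big)\dd\sigma\ge\int_0^p\big(b(u)-\mu(\sigma(u))\big)\,\gamma\,b(u)\dd u .
\end{equation}
Fix $u\in(0,p)$, and abbreviate $b=b(u)$, $\sigma=\sigma(u)$, $h=\psi(b)/b$ and $A=\gamma(1-u)$. By \eqref{eq:chi} and \eqref{eq:change}, it suffices to prove that $b-\mu(\sigma)\ge h/A$.

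If $\sigma/\mu(\sigma)\le A$, then \eqref{eq:key} at $\sigma$ gives
\[
b-\mu(\sigma)\ge\frac{h}{\sigma/\mu(\sigma)}\ge\frac hA .
\]
Otherwise $\mu(\sigma)<\sigma/A$. Because $b(\cdot)$ is nonincreasing, $\sigma\le s-\gamma ub$. Now \eqref{eq:key} at $s$ gives
\[
b-\mu(\sigma)\ge\frac{Ab-\sigma}{A}\ge\frac{\gamma b-s}{A}\ge\frac hA .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the rewards so that $c=1$. By Lemma~\ref{lem:scale}, Lemma~\ref{lem:one} applies to every $G_i^\delta$ with $s=s_i$ and $s'=s_{i+1}$. The intervals $[s_{i+1},s_i]$ tile $[0,B]$. Summing over players and using Lemma~\ref{lem:prophet},
\[
\sum_ir_i\tilde R_i(z_i)\ge\rho^*\Big(\int_0^B\mu(s)\dd s+\sum_i\chi(G_i^\delta)\Big)\ge\rho^*\,\OPT(G^\delta)\ge\rho^*\,\OPT(G).
\]
By \eqref{eq:smooth}, the true payoff $\sum_ir_iR_{G_i}(z_i)$ falls short of the left side by at most $\delta\sum_i\lambda_ix_i\le\delta\,\OPT(G)$. So the pooling-quota policy is $(\rho^*-\delta)$-approximate. It is disclosure-proof by Lemma~\ref{lem:monotone}.

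To make the incentives strict, run this policy with probability $1-\delta$. With probability $\delta$, run the following \emph{lottery}: pick a uniformly random player $i$, reject all the others, and accept $i$ with probability $\E_{Y\sim G_i}[e^{-Y}]$. By strict convexity, this probability strictly decreases under every proper mean-preserving contraction. The mixture is strictly disclosure-proof and $(\rho^*-2\delta)$-approximate. Take $\delta=\eps/2$.
\end{proof}

\section{Achieving a \texorpdfstring{$\frac34$}{3/4} Factor for General Allocation Problems}\label{sec:general}

We now let the searcher select several players and collect the sum of their rewards. Both results of this section come from one rule: give each player a quarter of his pooling probability. Extend $R_G$ by $R_G(q)=\lambda$ for $q\ge1$. For $T>0$, let $Q^+_G(T)=\max\{q\ge0:R_G(q)\ge Tq\}$ be the uncapped pooling probability.

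\begin{lemma}[Quarter Rule]\label{lem:quarter}
Let $T>0$ and $x=\min\{1,Q_G^+(T)/4\}$. Then for all $y\in[0,1]$,
\[
R_G(x)-Tx\ge\tfrac34R_G(y)-Ty .
\]
\end{lemma}

All proofs for this section are in Appendix~\ref{apx:general}.

\subsection{Feasibility Constraints without Priors}

Let $\mathcal F$ be a downward-closed family of sets of players that contains all singletons. Let $\mathcal P$ be the convex hull of its indicator vectors. The prophet value is now $\E[\max_{S\in\mathcal F}\sum_{i\in S}X_i]$.

An \emph{online contention resolution scheme} \citep{FSZ16} is given a point $x\in\mathcal P$. Each player $i$ is active independently with probability $x_i$. The scheme sees the activity bits in order and selects a feasible set of active players online. It is \emph{$b$-selectable} if, for every $x\in\mathcal P$, each player is selected with probability at least $b$ conditional on being active.

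\begin{theorem}\label{thm:ocrs}
If $\mathcal F$ has a $b$-selectable online contention resolution scheme for the given order, then for every $\eps>0$ there is a strictly disclosure-proof policy that is $(\frac34b-\eps)$-approximate.
\end{theorem}

For a known order, matroids have schemes with $b=1/2$ \citep{LS18}, and the constraint $|S|\le k$ has one with $b=1-1/\sqrt{k+3}$ \citep{Alaei14}.

\begin{corollary}
Without knowledge of the priors, strictly disclosure-proof policies achieve $3/8-\eps$ for every matroid, and $\frac34(1-1/\sqrt{k+3})-\eps$ for selecting at most $k$ players.
\end{corollary}

\subsection{Arbitrary Online Allocation with Known Average Priors}

A \emph{finite allocation problem} has a finite set of states. When player $i$ arrives in state $\sigma$, the searcher has two options. She can reject him, which earns $0$ and leaves the state unchanged. Or she can \emph{serve} him with one of finitely many actions $a$ available in that state, which earns $X_i(a)\ge0$ and moves the state to $\sigma\circ a$. We assume that every player can be served in the initial state.

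The rewards $X_i=(X_i(a))_a$ form a vector with finite means, and $\preceq$ is now the convex order on vectors. Each player maximizes his probability of being served. The priors $H_i$ are drawn independently, and the searcher knows only the mixtures $\bar H_i=\E[H_i]$.

Let $V_i(\sigma)$ be the value, from player $i$ onward, of the optimal online policy in the non-strategic problem with distributions $\bar H_i$. We assume \emph{free disposal}: $V_{i}(\sigma\circ a)\le V_{i}(\sigma)$ always. This holds whenever serving a player only uses up resources.

\begin{theorem}\label{thm:mdp}
For every finite allocation problem with free disposal and every $\eps>0$, there is a strictly disclosure-proof policy, depending on $\bar H_1,\dots,\bar H_N$, whose expected payoff under full disclosure is at least $(\frac34-\eps)V_1(\sigma_1)$. Here $\sigma_1$ is the initial state.
\end{theorem}

So in this model, every prophet inequality for such a problem survives strategic signaling up to a factor $3/4$. For example, the ratio $1/2$ for XOS combinatorial auctions \citep{FGL15} becomes $3/8-\eps$. The constant ratio for subadditive auctions \citep{CC23} remains a constant.

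\begin{proposition}[Tightness of Theorems~\ref{thm:ocrs} and~\ref{thm:mdp}]\label{prop:tight34}
For selecting at most $k$ players, there are Bayesian instances on which every Bayes--Nash equilibrium of every mechanism earns at most $(\frac34+O(k^{-1/2}))\,\E[\OPT(H)]$. Hence the factor $3/4$ cannot be increased in either theorem.
\end{proposition}

\section{Conclusion and Future Directions}

When the searcher cannot tell whether information has been withheld, the prophet inequality constant falls from $1/2$ to exactly $\rho^*\approx0.4562$. This ratio can be approached without priors and with full disclosure as the unique equilibrium. In the general allocation problems we consider, the worst-case loss is a factor $3/4$.

Three questions remain open. The first is the optimal ratio for matroids, which lies between $3/8$ and $\rho^*$. The second is the optimal disclosure-proof ratio when the order is random or chosen by the searcher, since our hard instance depends on its order. The third concerns multi-dimensional problems: Theorem~\ref{thm:mdp} needs the average priors and players who are indifferent among the ways of being served, and we do not know how much is lost without these assumptions.

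\appendix
\section{Missing Proofs in Section~\ref{sec:main}}\label{apx:main}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Put $D(\theta)=(2-\theta)(1+\theta^2)\ge1$ and $C(\theta)=B/\big((1+\theta^2)v(\theta)^2\big)$. Then $C=\eta/(\theta v)$ for $\theta>0$, so $C(\theta)=s/\mu(s)$ at $s=\eta(\theta)$. Differentiating the definitions gives
\begin{equation}\label{eq:derivs}
\frac{v'}{v}=-\frac{1+2\theta-\theta^2}{D},\quad
\frac{\omega'}{\omega}=-\frac{2\theta}{D},\quad
\frac{C'}{C}=\frac2D,\quad
(\theta v)'=\frac{2(1-\theta)v}{D},\quad
\eta'=vC'.
\end{equation}
So $v$ and $\omega$ are decreasing, while $C$, $\theta v$ and $\eta$ are increasing. This shows that $\mu$ and $w$ are well defined, and proves the first sentence of the lemma.

Next we show that
\begin{equation}\label{eq:psi}
\psi(v(\theta))=\frac{B(1-\theta)}{1+\theta^2}=v(\theta)\big(C(\theta)v(\theta)-\eta(\theta)\big).
\end{equation}
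The second equality follows from the definitions. For the first, both sides vanish at $\theta=1$, and both have derivative $\omega v'=-B(1+2\theta-\theta^2)/(1+\theta^2)^2$. In particular, $\psi(2B)=B$.

\emph{Proof of \eqref{eq:key}.} Fix $y\ge1$. By \eqref{eq:derivs}, the function $\theta\mapsto C(\theta)y-\eta(\theta)$ has derivative $C'(\theta)(y-v(\theta))$. If $y\le2B$, it is minimized where $v(\theta)=y$, and the minimum is $\psi(y)/y$ by \eqref{eq:psi}. If $y>2B$, it is minimized at $\theta=0$. The minimum is then $y/(4B)\ge(y-B)/y=\psi(y)/y$. This proves \eqref{eq:key} for $s\le B/2$. For $s\ge B/2$, the right side of \eqref{eq:key} equals $s(y-1)$, which is nondecreasing in $s$.

\emph{Proof of \eqref{eq:balance}.} We have $\theta v\,\eta'=2\theta v^2C/D=2B\theta/((1+\theta^2)D)$. Hence
\[
\int_0^B\mu(s)\dd s=\frac B2+\int_0^1\frac{2B\theta}{(1+\theta^2)D}\dd\theta .
\]
For the other side, integrate $\psi'\ln w$ by parts on $[1,2B]$. The boundary terms vanish because $\psi(1)=0$ and $w(2B)=1$. By \eqref{eq:derivs} and \eqref{eq:psi},
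\[
\int_0^\infty(1-w+w\ln w)\dd t=2B-\psi(2B)-\int_1^{2B}\psi\dd(\ln w)=B-\int_0^1\frac{2B\theta(1-\theta)}{(1+\theta^2)D}\dd\theta .
\]
The first expression minus the second is $-\frac B2+B\int_0^1\frac{2\theta}{(1+\theta^2)^2}\dd\theta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
\emph{The instance.} Fix $n\ge5$ and $L>2B$. For $j=0,\dots,n$, let
\[
\theta_j=1-j/n,\qquad v_j=v(\theta_j),\qquad \nu_j=\theta_jv_j .
\]
Then $1=\nu_0>\dots>\nu_n=0$. Player $0$ comes first and has reward $1$ with certainty. Players $1,\dots,n$ follow, and player $j$ has mean
\[
\lambda_j=\frac{\nu_{j-1}-\nu_j}{1-\theta_j}.
\]
By \eqref{eq:derivs}, $\lambda_j\le4B/n\le5/n$. Independently across players, player $j$ is one of the two kinds in Example~\ref{ex:cost}:
\begin{itemize}
\item with probability $\theta_j$ he is coarse, and has reward $v_j$ with probability $\lambda_j/v_j$;
\item with probability $1-\theta_j$ he is sharp, and has reward $L$ with probability $\lambda_j/L$.
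\end{itemize}
Let $I_j$ be the indicator that player $j$ is sharp.

\emph{The searcher earns at most $1+5/\sqrt n$.} Fix a mechanism and an equilibrium. Let $\tau$ be the accepted player. If nobody is accepted, set $\tau=n+1$ and $\nu_{n+1}=0$.

The coarse prior is a mean-preserving contraction of the sharp one. So a sharp player can copy the coarse player's strategy, including his messages, and be selected with the same probability. In equilibrium he does at least this well. Therefore
\begin{equation}\label{eq:mimic}
\Pr[\tau=j,\ I_j=0]\le\theta_j\Pr[\tau=j].
\end{equation}
A coarse reward is at most $v_j$. So player $0$ and the coarse players together contribute at most $\sum_j\nu_j\Pr[\tau=j]=\E[\nu_\tau]$.

Given the priors, schemes and messages, $X_j$ has mean $\lambda_j$ and is independent of the event $\{\tau\ge j\}$. So the sharp players contribute at most
\[
\E\Big[\sum_{j=1}^{\min\{\tau,n\}}\lambda_jI_j\Big]\le\E[1-\nu_\tau]+\E\Big[\max_{\ell\le n}\Big|\sum_{j=1}^{\ell}\lambda_j(I_j-\E I_j)\Big|\Big].
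\]
Here we used $\lambda_j\E I_j=\nu_{j-1}-\nu_j$. By Doob's $L^2$ inequality, the last term is at most $2\big(\sum_j\lambda_j^2/4\big)^{1/2}\le5/\sqrt n$. Adding the two contributions gives the bound.

\emph{The prophet earns nearly $1+B$.} Let $W_j=X_j(1-I_j)$. These variables are independent, and $W_j$ equals $v_j$ with probability $p_j=\theta_j\lambda_j/v_j$ and $0$ otherwise. Let $\mathcal E$ be the event that some reward equals $L$. For fixed $n$, as $L\to\infty$, we have $L\Pr[\mathcal E]\to\sum_j\lambda_j\E I_j=1$ and $\Pr[\mathcal E]\to0$. Hence
\[
\E[\OPT(H)]\to1+\E[\max\{1,W_1,\dots,W_n\}].
\]
By \eqref{eq:derivs} and the mean value theorem, there is $\zeta_j\in[\theta_j,\theta_{j-1}]$ with
\[
p_j=\frac1n\cdot\frac{2\theta_j}{D(\zeta_j)}\cdot\frac{v(\zeta_j)}{v_j}\cdot\frac{1-\zeta_j}{1-\theta_j}.
\]
The last factor lies in $[1-1/j,1]$. So $\max_jp_j\to0$ as $n\to\infty$, and for each $\theta\in(0,1)$,
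\[
\sum_{j:\,\theta_j<\theta}p_j\to\int_0^\theta\frac{2a}{D(a)}\dd a=-\ln\omega(\theta).
\]
Thus $\Pr[\max_jW_j\le t]\to w(t)$ for $t\in(1,2B)$. By bounded convergence,
\[
\E[\max\{1,W_1,\dots,W_n\}]\to1+\int_1^{2B}(1-w)\dd t=2B-\psi(2B)=B .
\]
Choosing $n$ large and then $L$ large proves the first claim. The second follows because full disclosure is an equilibrium of every disclosure-proof policy.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:general}}\label{apx:general}

\begin{proof}[Proof of Lemma~\ref{lem:quarter}]
Let $q=Q_G^+(T)$ and $S(y)=R_G(y)-Ty$. The function $S$ is concave, vanishes at $0$ and $q$, is nonnegative between them, and is negative beyond $q$. It decreases on $[1,\infty)$, so $S(x)\ge S(q/4)$. It therefore suffices to prove
\[
S(q/4)\ge\tfrac34S(y)-\tfrac14Ty .
\]
If $y\ge q$, the right side is nonpositive. If $y<q$ and $y\le q/4$, concavity gives $S(q/4)\ge\frac{3q/4}{q-y}S(y)\ge\frac34S(y)$.

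If $q/4<y<q$, concavity gives $S(q/4)\ge\frac{q}{4y}S(y)$, so we need $S(y)(3y-q)\le Ty^2$. This is clear if $3y\le q$. Otherwise, use $S(y)\le R_G(q)-Ty=T(q-y)$ together with $(q-y)(3y-q)=y^2-(2y-q)^2\le y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ocrs}]
Discard the players of mean zero. Let $\tilde R_i$ be the extended value curve of $G_i^\delta$, and let $A_i(u)=\tilde R_i(4u)/(4u)$. This function is positive, continuous and strictly decreasing on $(0,\infty)$. Let $x$ maximize
\[
\Psi(x)=-\sum_i\int_{x_i}^1A_i(u)\dd u\qquad\text{over }x\in\mathcal P .
\]
The function $\Psi$ is upper semicontinuous, strictly concave where finite, and finite at $(1/N,\dots,1/N)\in\mathcal P$. So the maximizer exists and is unique.

\emph{Monotonicity.} Replace $G_i$ by $G_i'\preceq G_i$, so that $A_i'\le A_i$ (the prime marks the new function). If the new maximizer had $x_i'>x_i$, then $\Psi(x')-\Psi(x)\ge\Psi'(x')-\Psi'(x)>0$. This contradicts the optimality of $x$.

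\emph{Value.} Let $T_i=A_i(x_i)$, where $A_i(0)$ denotes the limit from the right. Each $T_i$ is finite, since otherwise a small move toward $(1/N,\dots,1/N)$ would increase $\Psi$. Because $A_i$ is strictly decreasing, $x_i=Q^+_{G_i^\delta}(T_i)/4$.

Let $y\in\mathcal P$ be the vector of the prophet's selection probabilities, so that $\OPT(G)\le\sum_i\tilde R_i(y_i)$. The optimality of $x$ gives $\sum_iT_i(y_i-x_i)\le0$. By Lemma~\ref{lem:quarter},
\[
\sum_i\tilde R_i(x_i)\ge\tfrac34\sum_i\tilde R_i(y_i)+\sum_iT_i(x_i-y_i)\ge\tfrac34\OPT(G).
\]
Since $x\in\mathcal P$, we have $\sum_i\lambda_ix_i\le\OPT(G)$. So \eqref{eq:smooth} gives $\sum_iR_{G_i}(x_i)\ge(\frac34-\delta)\OPT(G)$.

\emph{Rounding.} Call player $i$ active when $Y_i$ is in his top $x_i$ fraction, and simulate the scheme. Let $b_i\ge b$ be the probability that it selects $i$, conditional on his being active. When it selects $i$, accept him with probability $b/b_i$, and continue the simulation as if he had been accepted. The accepted set is feasible because $\mathcal F$ is downward closed.

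Player $i$ is accepted with probability exactly $bx_i$, so the policy is disclosure-proof. The scheme sees only the activity bits, so he contributes $bR_{G_i}(x_i)$. Finally, mix in the lottery from the proof of Theorem~\ref{thm:main} with probability $\delta$, and take $\delta=\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Suppose that player $i$ arrives in state $\sigma$. If no action is available, reject him; in this case $V_i(\sigma)=V_{i+1}(\sigma)$. Otherwise, define
\[
p(a)=\tfrac34\big(V_{i+1}(\sigma)-V_{i+1}(\sigma\circ a)\big)\ge0,\qquad T=\min_ap(a),\qquad Z=T+\max_a\big(Y_i(a)-p(a)\big).
\]
Note that $Z\ge0$. Write $R_Z$ and $Q_Z^+$ for the curves of the distribution of $Z$ under $G_i$. Put $x=\min\{1,Q_Z^+(T)/4\}$, or $x=1$ if $T=0$. Serve the player on the top $x$ fraction of $Z$, using an action that attains the maximum in $Z$.

The state at his arrival does not depend on $G_i$. The score $Z$ is a convex function of $Y_i$. So by \eqref{eq:R}, a contraction of $G_i$ can only lower $R_Z$, and hence $x$. The policy is therefore disclosure-proof.

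The expected reward minus price from this player is $R_Z(x)-Tx$. By Lemma~\ref{lem:quarter}, whose conclusion is trivial when $T=0$,
\[
R_Z(x)-Tx\ge\max_{y\in[0,1]}\big\{\tfrac34R_Z(y)-Ty\big\}=\E\big(\tfrac34Z-T\big)^+\ge\E\max_a\big(\tfrac34Y_i(a)-p(a)\big)^+.
\]
The last step uses $T\le p(a)$. Now set $G_i=H_i$ and average over $H_i$, which is independent of the current state. By the Bellman equation, the right side averages to $\frac34(V_i(\sigma)-V_{i+1}(\sigma))$. Writing $\sigma_i$ for the state at the arrival of player $i$, we obtain
\[
\E\big[\text{reward from player }i\big]+\tfrac34\E[V_{i+1}(\sigma_{i+1})]\ge\tfrac34\E[V_i(\sigma_i)].
\]
Summing over $i$, with $V_{N+1}=0$, gives payoff at least $\frac34V_1(\sigma_1)$.

For strictness, with probability $\eps$ pick a uniformly random player $i$ and reject all the others. Serve $i$ with probability equal to the average of $\E[e^{-Y_i(a)}]$ over all coordinates $a$ of his reward vector. This is the expectation of a strictly convex function of $Y_i$.
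\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight34}]
Take $2k$ players. Each is independently coarse or sharp with equal probability. A coarse player has reward $1$ with certainty. A sharp player has reward $L$ with probability $1/L$, and $0$ otherwise.

The sharp players' rewards have total expectation $k$. The imitation argument behind \eqref{eq:mimic} shows that coarse players account for at most half of the expected number of selections, so they contribute at most $k/2$. The searcher therefore earns at most $3k/2$.

Let $M\sim\mathrm{Bin}(2k,1/2)$ be the number of coarse players. As $L\to\infty$, the prophet value tends to
\[
k+\E[\min\{k,M\}]=2k-\tfrac12\E|M-k|\ge2k-\tfrac12\sqrt k .
\]
This proves the bound. For this constraint there is a scheme with $b=1-1/\sqrt{k+3}$ \citep{Alaei14}, so the non-strategic online optimum is also at least this fraction of the prophet value. Letting $k\to\infty$ shows that $3/4$ is the best factor in both theorems.
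\end{proof}

\end{document}
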